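# Optimal Adaptive Constraints for Semi-Supervised Clustering in Sparse Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best accuracy with which two planted clusters can be recovered when pairwise constraints and node labels are bought adaptively on a linear budget. The graph is a symmetric block model with fixed signal-to-noise ratio $\lambda$. Its mean degree $d=n^{o(1)}$ diverges, arbitrarily slowly. Answers are noiseless, and computation is unrestricted. For all but countably many budgets, the optimal error converges to the value of an explicit control problem in which blocks of constrained nodes merge while their cavity fields diffuse. Three consequences follow. For $\lambda\le1$ and small budgets, one long chain of constraints is optimal to leading order. As the number $\rho$ of constraints per node approaches one, the optimal error is $\exp[-(2\lambda+o(1))/(1-\rho)]$, whereas equally many labels leave an error of at least $(1-\rho)^{1+o(1)}$. Finally, when a constraint costs strictly between one and two labels, optimal strategies at high accuracy need both kinds of information.

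## I. Introduction

The links of a network carry information about its modules, but in a sparse network that information may be too weak to use. Planted partition models have a detection threshold below which no method beats random guessing [2–4]. For two symmetric clusters and large degree, the mutual information between the graph and the partition is known exactly [5]. Background knowledge changes the picture: a small positive fraction of known labels removes the threshold [6].

Ver Steeg, Galstyan and Allahverdyan [1] studied background knowledge in the form of must-link and cannot-link constraints. Their cavity analysis indicates that random constraints only shift the threshold until they percolate. They ended with two questions. How should constraints be placed if one is free to choose them? And how should a budget be divided between constraints and labels when their prices differ? For the first, they proposed joining randomly chosen nodes into a single chain.

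Random constraints have since been subsumed by labeled block models [7]. Adaptive choice is less well understood. The selection of labels has been studied experimentally [8], raised as an open direction [9], and analyzed by a non-rigorous large deviation calculation [10]. The closest rigorous results on query budgets concern exact recovery [11–13]. We know of no published result that gives the optimal error for a linear budget of adaptive constraints at finite signal-to-noise ratio.

Two obstacles stand in the way. First, a strategy may inspect the whole graph, and its choice of pairs carries of order $n\ln n$ bits. The constrained system is therefore not a random instance to which the cavity method applies. Second, merging nodes changes the effective prior, and first-order transitions cannot be excluded.

Here we answer both questions of [1] in the large-degree limit. We show that under every adaptive strategy the cavity fields remain Gaussian, and that any jump of the order parameter obeys the Maxwell equal-area rule. This reduces the optimization over strategies to a deterministic control problem with no graph in it.

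Several ingredients are borrowed. We use the pinning lemma of [14], whose connection with cavity equations is developed in [15]. Our stability condition is the analogue of the replica symmetry condition for TAP states in [16], and its proof is an interpolation in the spirit of [17]. The entropy balance is an area theorem as in [5, 18]. What is new is that these arguments are made to hold for constraints chosen with full knowledge of the graph.

Section II defines the model and states the results. Sections III and IV treat the cavity fields and their stability. Section V proves the main theorem, and Section VI compares constraints with labels. Section VII discusses what remains open.

## II. Model

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Given $\sigma$, each pair $i,j$ is linked in the graph $G$ independently with probability $\frac dn(1+\theta\sigma_i\sigma_j)$. In the notation of [1], $\theta=2p_{in}-1$. Throughout,

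$$\theta>0,\qquad \lambda=d\theta^2\ \text{is fixed},\qquad d\to\infty,\qquad d=n^{o(1)} .$$

Since $d$ may grow arbitrarily slowly, the results also cover the limit $n\to\infty$ followed by $d\to\infty$.

A *strategy* knows the parameters, sees $G$, and asks queries one at a time. A pair query returns $\sigma_i\sigma_j$ and costs $1$. A label query returns $\sigma_i$ and costs $\kappa\in(0,\infty]$. Each query may depend on $G$, on earlier answers, and on independent coins. Let $e_n(\rho)$ be the smallest expected fraction of misassigned nodes, up to a global flip, among strategies that spend at most $\rho n$.

A label can be simulated by a pair query with node 1. Indeed, if $\xi$ is an independent fair sign, then $(\xi\sigma_1\sigma,G)$ has the law of $(\sigma,G)$. The effective price of a label is thus $\kappa_*=\min(\kappa,1)$.

### The control problem

The queried pairs split the nodes into connected components, which we call *blocks*. A block $C$ is *free* if none of its labels is known. It then has one unknown spin $\tau_C$, with $\sigma_i=\epsilon_i\tau_C$ for known signs $\epsilon_i$. Its *field* $h_C$ is defined by setting the posterior mean of $\tau_C$ equal to $\tanh h_C$.

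The *state* is the measure $\nu=\frac1n\sum_{C\text{ free}}\delta_{(|C|,|h_C|)}$ on types $(k,h)\in\mathbb N\times[0,\infty)$. Its Edwards–Anderson parameter and its Bayes error are

$$q(\nu)=1-\int \frac{k}{\cosh^2h}\,d\nu,\qquad e(\nu)=\int\frac{k}{1+e^{2h}}\,d\nu .$$

A *protocol* starts from $\nu_*=\delta_{(1,0)}$ with a clock $t=0$. It applies finitely many of the following operations, where $|\cdot|$ denotes total mass.

1. **Label.** Remove a measure $\alpha\le\nu$, at cost $\kappa_*|\alpha|$.

2. **Merge.** Choose a measure $\chi$ on pairs of types whose two marginals sum to at most $\nu$, at cost $|\chi|$. Replace each pair $(k,h),(k',h')$ by $(k+k',|h\pm h'|)$, with weights $\frac12(1\pm\tanh h\tanh h')$.

3. **Propagate.** Replace $(\nu,t)$ by $(\nu P_s,t+s)$, at no cost. The kernel $P_s$ sends $(k,h)$ to $(k,|h+ks\tau+\sqrt{ks}\,\zeta|)$, where $\tau=\pm1$ has mean $\tanh h$ and $\zeta$ is an independent standard Gaussian.

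A protocol is *admissible* if each of its propagations satisfies

$$\int_u^s\big[\lambda q(\nu P_r)-t-r\big]\,dr\ \ge\ 0\qquad\text{for all }0\le u\le s. \tag{1}$$

The clock measures the signal that the graph supplies to each node. Condition (1) says that the order parameter must sustain this signal, in the sense of the Maxwell construction.

Let $\mathcal E(\rho)$ be the infimum of the final value of $e(\nu)$ over admissible protocols of cost at most $\rho$. This function is nonincreasing.

**Theorem.** *For all $\lambda>0$, $\kappa\in(0,\infty]$ and $\rho>0$,*

$$\mathcal E(\rho+)\le\liminf_n e_n(\rho)\le\limsup_n e_n(\rho)\le\mathcal E(\rho-).$$

*In particular, $e_n(\rho)\to\mathcal E(\rho)$ for all but countably many $\rho$. For $\kappa\le1$, the same holds if pair queries and merges are both forbidden.*

**Corollary.**

*(a) Let $\kappa\ge1$, $\lambda\le1$ and $\rho\downarrow0$. Then $\frac12-\mathcal E(\rho)\sim\sqrt{t_\rho/2\pi}$, where $t_\rho=\lambda\rho/(1-\lambda)$ for $\lambda<1$ and $t_\rho=\sqrt\rho$ for $\lambda=1$. The chain proposed in [1] attains this asymptotic.*

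*(b) Let $\kappa\ge1$ and $\rho\uparrow1$. Then $\ln\mathcal E(\rho)\sim-2\lambda/(1-\rho)$. With $\rho n$ adaptive labels and no constraints, the limiting error is at least $(1-\rho)^{1+o(1)}$.*

*(c) Labels are unnecessary if $\kappa\ge1$, and constraints are unnecessary if $\kappa\le\frac12$. If $\frac12<\kappa<1$ and $\rho\uparrow\kappa$, then $\mathcal E(\rho)$ is smaller, by an unbounded factor, than the best limiting error obtainable from either kind of query alone.*

### Properties of the operations

From now on, blocks have size at most a fixed $K$. Implied constants may depend on $K$ and $\lambda$. In Sections III–V, $o(1)$ refers to $n\to\infty$ with all auxiliary parameters fixed.

The semigroup $P_s$ describes the absolute value of the diffusion $dh=k\tanh h\,ds+\sqrt k\,dB$. Hence

$$0\le\partial_s\,q(\nu P_s)\le K\,[1-q(\nu P_s)]. \tag{2}$$

By Bayes' rule, the order in which observations arrive is immaterial. Merging with $\chi$ and then applying $P_s$ therefore gives the same state as applying $P_s$ and then merging with $\chi(P_s\otimes P_s)$. The same is true of labeling. We refer to this as *commutation*.

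Let $\iota_{k,h}(s)$ be the mutual information between $\tau$ and $ks\tau+\sqrt{ks}\,\zeta$. Put

$$j_{k,h}(s)=\frac{ks}{2\cosh^2h}-\iota_{k,h}(s).$$

This is the relative entropy of that observation with respect to $N(ks\tanh h,ks)$. Any other Gaussian of the same variance gives a larger value. Write $\iota_\nu$ and $j_\nu$ for the integrals against $\nu$, and set

$$\Psi_\nu(s)=j_\nu(s)-\frac{s^2}{4\lambda}.$$

The I-MMSE identity [19] gives $j_\nu'(s)=\frac12[q(\nu P_s)-q(\nu)]$. Thus $j_\nu$ is convex and nondecreasing. When $t=\lambda q(\nu)$, the integrand in (1) equals $2\lambda\Psi_\nu'(r)$.

Let $\|\nu-\nu'\|$ be the least cost of a partial matching of two states. Matching $(k,h)$ with $(k,h')$ costs $2^{-k}|h-h'|$ per unit mass, and unmatched mass of size $k$ costs $2^{-k}$. This is a weighted bounded-Lipschitz norm, in which $q$ and $e$ are Lipschitz. For $s\le\lambda$, the diffusion representation gives

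$$\|\nu P_s-\nu'P_s\|\le e^{Ks}\|\nu-\nu'\|,\qquad \|\nu P_s-\nu\|=O(|\nu|\sqrt s). \tag{3}$$

Every labeling or merge on $\nu$ has a *shadow* on $\nu'$, which costs no more and does not increase the distance. To construct it, take an optimal matching and act on the partners. If only one member of a merged pair has a partner, label that partner. If both have partners, at displacements $\Delta$ and $\Delta'$, the outputs can be matched at cost at most

$$2\cdot2^{-k-k'}(\Delta+\Delta')\le2^{-k}\Delta+2^{-k'}\Delta' .$$

In the remaining cases the unmatched output costs less than an unmatched input did.

## III. Cavity Fields under Adaptive Constraints

We compare laws by

$$\operatorname{dist}(\mu,\mu')=\int|\hat\mu(u)-\hat\mu'(u)|e^{-|u|^2}du,$$

where hats denote characteristic functions. A string is *short* if it has $O(n\ln n)$ bits. An approximation holds *for most blocks* if, for each fixed tolerance, it fails for $o(n)$ blocks in expectation.

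Bernstein's inequality and a union bound over pairs of sign vectors give the standard mixing estimate

$$\mathbb E\max_{z\in[-1,1]^n}\sum_i\Big|\theta^2\sum_{j\sim i}z_j-\frac\lambda n\sum_jz_j\Big|=O(\theta n). \tag{4}$$

### A central limit theorem that tolerates short strings

Let $\omega_j$ be bounded random vectors of fixed dimension. Call their joint law *diffuse* if, for each monomial $g$ of degree one or two, the covariance matrix of $(g(\omega_j))_j$ has operator norm at most $n^{7/8}$.

**Lemma 1.** *Fix a rule that assigns to each short string a set $O$ of nodes and disjoint sets $C_1,C_2,\dots$ outside $O$, of size at most $K$ and carrying signs $\epsilon_i$. Suppose it also assigns laws $\mu_a$ of $(\omega_j)_{j\in O}$. The law $\mu_a$ may depend on $G$, but not on the links between $O$ and $C_a\cup C_{a+1}\cup\cdots$. Put*

$$S_a=\theta\sum_{i\in C_a}\epsilon_i\sum_{j\in O,\,j\sim i}\omega_j .$$

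*Let $N_a$ be the Gaussian law with the $\mu_a$-mean of $S_a$ and with covariance $\theta^2\sum_{i\in C_a}\sum_{j\in O,\,j\sim i}\operatorname{Cov}_{\mu_a}(\omega_j)$. Then*

$$\mathbb E\max_{\text{strings}}\ \sum_{a:\ \mu_a\text{ diffuse}}\operatorname{dist}\big(\text{law of }S_a\text{ under }\mu_a,\ N_a\big)=O(\theta n).$$

*Proof.* Fix $\sigma$, a string, and a vector $u$. Expose all pairs except those between $O$ and the sets. Then expose the remaining pairs one at a time, set by set.

While scanning a set $C_a$ with diffuse $\mu_a$, let $F$ be the product of $e^{\mathrm i\theta\epsilon_iu\cdot\omega_j}$ over its links found so far. Before exposing $(i,j)$, call this pair *suspicious* if $|\operatorname{Cov}_{\mu_a}(F,g(\omega_j))|>n^{-1/32}$ for one of the monomials $g$. Since $|F|=1$,

$$\sum_j|\operatorname{Cov}_{\mu_a}(F,g(\omega_j))|^2\le n^{7/8}.$$

So each value of $F$ produces $O(n^{15/16})$ suspicious pairs.

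Except with exponentially small probability, $G$ has at most $dn$ links. There are then $O(dn^{31/16})$ suspicious pairs in all. Each is a link with conditional probability at most $2d/n$. The probability that $An$ of the first $O(dn^{31/16})$ suspicious pairs are links is therefore at most $n^{-An/20}$. For a large constant $A$, this beats the union bound over strings.

At each link, Taylor expansion gives

$$\big|\operatorname{Cov}_{\mu_a}(F,e^{\mathrm i\theta\epsilon_iu\cdot\omega_j})\big|=O\big(\theta\,\mathbf 1_{\text{suspicious}}+\theta n^{-1/32}+\theta^3\big),$$

with constants polynomial in $|u|$. Replacing the characteristic function of each $S_a$ by the product of those of its summands thus costs $O(\theta n+dn\theta^3)=O(\theta n)$ in total. Replacing each factor by its Gaussian counterpart costs $O(\theta^3)$ per link. Integrating over $u$ finishes the proof. ∎

### Records and their regularization

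A *record* $\mathcal F$ consists of $G$, the coins, and the answers received so far. Each query is determined by what is already known. The posterior given $\mathcal F$ is therefore the Ising measure

$$\propto\exp\Big(\beta\sum_{ij\in G}\sigma_i\sigma_j-\beta'\sum_{i<j}\sigma_i\sigma_j\Big),\qquad \beta/\theta\to1,\quad\beta'=O(\sqrt d/n), \tag{5}$$

conditioned on the answers. The conditioning event is specified by a short string.

Usually $\omega_j=\sigma_j$. Section IV needs the following extension, in which the hidden variables also include independent Brownian motions $B_i$.

- There is a known set $U$, which is a union of blocks, and $\omega_j=(\sigma_j,f_j)$.
- The bounded vector $f_j$ takes $n^{O(1)}$ values, vanishes for $j\notin U$, and is a function of $(\sigma_i,B_i)_{i\in U}$.
- The record may contain the values of earlier functions of this kind.
- All these functions and values are specified by a short string and the induced graph $G[U]$.

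The basic case is $U=\emptyset$.

We *regularize* a record at rate $\eta\in\{d^{-1/8},d^{-1/4}\}$ as follows. Freeze its blocks, treating each node of known label as a separate block. Let $\Omega_j$ consist of $\omega_j$ together with the labels of the block of $j$ and of all neighbors of that block.

One *pass* has two stages. It first reveals the spin of each block independently with probability $\eta$. It then reveals $\Omega_j$ at independent uniform nodes $j$, whose number is uniform on $\{0,\dots,\lceil\sqrt n\rceil-1\}$.

Make a number of passes that is uniform on $\{1,\dots,\lceil d^{1/16}\rceil\}$, and call the result $\mathcal F'$. This reveals $O(\eta d^{1/16}n)=o(n)$ bits in expectation. For the analysis only, let $\mathcal F''$ be the record after one more pass. We use three facts.

**(R1)** For any bounded variable $Y$ fixed before the passes,

$$\mathbb E\big|\mathbb E[Y|\mathcal F'']-\mathbb E[Y|\mathcal F']\big|^2=O(d^{-1/16}).$$

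This is orthogonality of martingale increments. It remains true if the same extra variable is added to both records.

**(R2)** For independent uniform $i,j$, the mean of $I(\Omega_i;\Omega_j|\mathcal F')$ is at most $n^{-1/2+o(1)}$, and likewise for $\mathcal F''$.

This is the pinning lemma [14]: the informations telescope to at most the entropy of $\Omega_i$, which is $n^{o(1)}$. By the Pinsker and Markov inequalities, the posterior law of $\omega$ is then diffuse except with probability $n^{-1/5}$.

**(R3)** If $I(W;\sigma|\mathcal F')=o(\eta n)$, then adding $W$ to $\mathcal F'$ changes the posterior means by $o(n)$ in expected squared norm.

To see this, reveal the blocks independently at a rate $u$ that increases from $0$ to $\eta$. Then

$$\begin{aligned}I(W;\sigma|\mathcal F')&\ge\int_0^\eta\sum_CI(W;\tau_C|\mathcal F',\text{other blocks revealed at rate }u)\,du\\&\ge\eta\sum_C\big[H(\tau_C|\mathcal F'')-H(\tau_C|\mathcal F',W)\big].\end{aligned}$$

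By telescoping over the passes, replacing $\mathcal F''$ with $\mathcal F'$ changes the last sum by $o(n)$. Hence $\sum_CI(\tau_C;W|\mathcal F')=o(n)$, and Pinsker's inequality gives (R3).

For a signed set $C$, define

$$S_C=\theta\sum_{i\in C}\epsilon_i\sum_{j\sim i,\ j\notin C}\omega_j,\qquad \Sigma=\frac1n\sum_j\operatorname{Cov}(\omega_j|\mathcal F').$$

The first coordinate of $S_C$ is the local field $L_C$. Note that $\Sigma_{11}=1-q$.

**Lemma 2.**

*(a) Take disjoint signed sets of size at most $K$ outside $U$, determined by $\mathcal F$. Suppose that each lies in one free block or consists of nodes with known labels. For most of these sets, the law of $S_C$ given $(\mathcal F',\sigma_C)$ is within $o(1)$ of a Gaussian with covariance $|C|\lambda\Sigma$.*

*(b) For most free blocks outside $U$, the center of this Gaussian can be taken to be $x_C+|C|\lambda\tau_C\Sigma\mathbf e_1$. Here $x_C$ is $\mathcal F'$-measurable and has first coordinate $h_C$. The fields $h_C$ are tight.*

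*Proof.* (a) Let $\Delta_C$ be the distance from the law of $S_C$ given $(\mathcal F'',\sigma_C)$ to the Gaussians of covariance $|C|\lambda\Sigma$. Give each set the coin tossed for its block in the extra pass, or a dummy coin of the same bias if its labels were known. Because we condition on $\sigma_C$, the variable $\Delta_C$ is independent of this coin.

Apply Lemma 1 to the sets whose coin succeeded, with $O$ the complement of their union. Their labels are known in $\mathcal F''$. By (5), the posterior on $O$ depends on the links to these sets only through the integers $\sum_{i\notin O,\ i\sim j}\sigma_i$, $j\in O$. These integers fit in a short string, so Lemma 1 applies to the posterior given $\mathcal F''$.

Use (4) to replace the local covariances by their average, and (R1) to replace that average by $\Sigma$. The number of selected sets is $O(\eta n)$ with overwhelming probability. We obtain

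$$\eta\,\mathbb E\sum_C\Delta_C=O(\theta n)+o(\eta n)=o(\eta n).$$

Finally, (R1) with $Y=e^{\mathrm iu\cdot S_C}$ and the extra variable $\sigma_C$ replaces $\mathcal F''$ by $\mathcal F'$.

(b) The variables $\theta\sum_{j\sim i}\sigma_j$ have bounded second moments. Links inside a block contribute at most $K^2\theta$. Hence $L_C$ is tight for a uniformly chosen block.

Also $\sum_i\sigma_i=O_P(\sqrt n)$. By (5), given the record and all hidden variables outside $C$, the probability that $\tau_C=1$ is thus $(1+e^{-2L_C})^{-1}+o(1)$.

Let $p_\pm$ be the posterior probabilities of $\tau_C=\pm1$, and let $\mu_\pm$ be the corresponding laws of $S_C$. Then

$$\frac{p_+\,\mu_+(dS)}{1+e^{2L}}-\frac{p_-\,\mu_-(dS)}{1+e^{-2L}}\to0$$

in total variation. Tightness of $L$ keeps $p_\pm$ away from zero. So part (a) applies to both $\mu_\pm$, and their centers stay at bounded distance from each other.

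After a common translation of the other coordinates, any limit satisfies $p_+\mu_+=e^{2L}p_-\mu_-$. Tilting a Gaussian of covariance $|C|\lambda\Sigma$ by $e^{2L}$ shifts its center by $2|C|\lambda\Sigma\mathbf e_1$. Comparing total masses shows that $\frac12\ln(p_+/p_-)$ is the first coordinate of the midpoint of the two centers. ∎

## IV. Stability of the Posterior

Gaussian cavity fields lead to a self-consistency equation, which may have several solutions. The next lemma shows that the posterior does not remain at one solution when a higher one is thermodynamically preferred.

**Lemma 3.** *Let $\nu$ be the state of a record $\mathcal F$ that has just been regularized at rate $d^{-1/8}$, with $U=\emptyset$. Then $\max_{s\ge0}\Psi_\nu(s)\to0$ in probability.*

*Proof.* Suppose that, along a subsequence, the maximum exceeds $\varepsilon>0$ with probability bounded below. At a maximizer $s$ we have $2j_\nu'(s)=s/\lambda\in[0,1]$. Take the tangent to $j_\nu$ at $s$, and round its slope down to a fine grid. Along a further subsequence, we obtain a constant $c\in(0,1]$ and an $\mathcal F$-event of probability bounded below on which

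$$j_\nu(r)\ge\frac\varepsilon2+\frac{cr}2-\frac{\lambda c^2}4\qquad\text{for all }r\ge0. \tag{6}$$

Condition on this event. This preserves all the estimates of Section III.

*The interpolation.* Fix a large integer $M$. Put $N=M^2$, $\Delta=\lambda c/N$ and $\Gamma=\{0,\Delta,\dots,(N+M)\Delta\}$. Assign the free blocks independently and uniformly to layers $V_1,\dots,V_N$, and let $U_l=V_1\cup\dots\cup V_l$.

Let $Z_i(\gamma)=\gamma\sigma_i+B_i(\gamma)$. Write $Z^{l,\gamma}$ for these paths on $U_l$ up to time $\gamma$, and let $m=\mathbb E[\sigma|\mathcal F]$. Real numbers stored below are rounded to precision $n^{-2}$, which causes only $o(1)$ errors.

We construct increasing records $\mathcal F^l$ and increasing $\sigma$-fields $\mathcal G^l\subset\mathcal F^l$. Each $\mathcal G^l$ is generated by $G[U_l]$ and a short string. Initially $\mathcal F^0$ is $\mathcal F$ together with the layers, and $\mathcal G^0$ holds the constraints, the known labels, the layers, and $m$.

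At stage $l$, define

$$f_j^\gamma=\mathbf 1_{j\in U_l}\big(\mathbb E[\sigma_j|\mathcal G^l,Z^{l,\gamma}]-m_j\big),\qquad Q_l(\gamma)=\frac1n\mathbb E\|f^\gamma\|^2 .$$

The function $Q_l$ is nondecreasing and takes values in $[0,1]$.

Obtain $\mathcal F^{l+1}$ by regularizing $\mathcal F^l$ at rate $d^{-1/4}$, with $U=U_l$ and $f_j$ the rounded vector $(f_j^\gamma)_{\gamma\in\Gamma}$. Obtain $\mathcal G^{l+1}$ by adding $G[U_{l+1}]$ and a new short string to $\mathcal G^l$. This string lists the values just revealed, the centers $x_C$ of Lemma 2, and the first two moments of each $\omega_j$ given $\mathcal F^{l+1}$.

Altogether these regularizations reveal $O(d^{-3/16}n)=o(d^{-1/8}n)$ bits. By (R3), they change $m$ by $o(n)$ in expected squared norm.

Let $nJ_l(\gamma)$ be the expected relative entropy of the law of $Z^{l,\gamma}$ given $\mathcal G^l$, with respect to independent Brownian motions of drifts $m_i$. We claim that

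$$J_l(\gamma)=\frac12\int_0^\gamma Q_l+o(1). \tag{7}$$

We use Föllmer's representation [20]: a law of finite relative entropy with respect to Wiener measure has an adapted drift, whose expected energy is twice that entropy. Since $I(B;\mathcal G^l,\sigma)=o(n)$, conditioning on $(\mathcal G^l,\sigma)$ gives $B$ a drift $b$ of expected energy $o(n)$. In its own filtration enlarged by $\mathcal G^l$, the process $Z$ then has drift $\mathbb E[\sigma+b\,|\,\mathcal G^l,Z^{l,\gamma}]$. Applying the representation to $Z$ gives (7).

*Adding a layer.* Fix $\gamma\in\Gamma$, and list the blocks of $V_{l+1}$ as $C_1,C_2,\dots$. Let $\mathcal H_a$ consist of $\mathcal G^l$, the new string, and the links from $C_1,\dots,C_a$ to $U_l$. Put

$$X_a=\theta\sum_{i\in C_a}\epsilon_i\sum_{j\sim i}f_j^\gamma,\qquad Y_a=\sum_{i\in C_a}\epsilon_iZ_i(\gamma).$$

Let $\pi_a$ be the law of $X_a$ when the links of $C_a$ are held fixed and $f^\gamma$ is drawn from its law given $\mathcal H_{a-1}$. Let $\pi_a'$ be the reference Gaussian law of $Y_a$.

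By the chain rule, $n(J_{l+1}-J_l)$ is a sum of two terms.

- The first is $I(Z^{l,\gamma};\mathcal G^{l+1}|\mathcal G^l)$. It is at least $\sum_aI(Z^{l,\gamma};\mathcal H_a|\mathcal H_{a-1})$. By data processing, this is at least $\mathbb E\sum_aD(\operatorname{law}(X_a|\mathcal H_a)\,\|\,\pi_a)$.
- The second is the conditional relative entropy of the paths in the new layer. The reference law is a product, so superadditivity and convexity bound this below by $\mathbb E\sum_aD(\operatorname{law}(Y_a|\mathcal H_a,X_a)\,\|\,\pi_a')$.

Adding the two bounds,

$$n\,[J_{l+1}(\gamma)-J_l(\gamma)]\ge\mathbb E\sum_aD\big(\operatorname{law}(X_a,Y_a|\mathcal H_a)\,\big\|\,\pi_a\otimes\pi'_a\big). \tag{8}$$

We now identify both laws in (8). Put

$$w=\frac1n\sum_j\operatorname{Cov}(\sigma_j,f_j^\gamma|\mathcal F^{l+1}),\qquad v=\frac1n\sum_j\operatorname{Var}(f_j^\gamma|\mathcal F^{l+1}).$$

Let $C_a$ have type $(k,h)$ and spin $\tau$. By Lemma 2, for most blocks $X_a$ is asymptotically a known constant plus $k\lambda w\tau+N(0,k\lambda v)$. This remains true given $\mathcal H_a\subset\mathcal F^{l+1}$, because the parameters are in the string. Moreover, $Y_a=k\gamma\tau+N(0,k\gamma)$ with independent noise.

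The string also contains the $\mathcal F^{l+1}$-means of $f_j^\gamma$ and $(f_j^\gamma)^2$. Their covariance matrices given $\mathcal H_{a-1}$ are therefore conditional averages of those given $\mathcal F^{l+1}$. By (R2) and Jensen's inequality, the law of $f^\gamma$ given $\mathcal H_{a-1}$ is diffuse with high probability. Lemma 1 with $O=U_l$, together with (4), shows that for most $a$ the law $\pi_a$ is asymptotically Gaussian with variance $k\lambda v$.

In the limit, then, we compare two Gaussian observations of $\tau$ with pure noise of the same variances. Their total signal-to-noise ratio is $k(\gamma+\lambda w^2/v)$, where $0/0$ is read as $0$. Relative entropy is lower semicontinuous, and $w^2/v\ge(2w-v)_+$. Hence most terms of (8) are at least

$$j_{k,h}\big(\gamma+\lambda(2w-v)_+\big)-o(1),$$

and the other terms are nonnegative.

The layer is a random sample of the blocks, so its state is $\nu/N+o(1)$. Since the posterior means have barely changed, $\mathbb Ew=Q_l(\gamma)+o(1)$. Also $\mathbb Ev\le Q_l(\gamma)$. With (6), this gives

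$$J_{l+1}(\gamma)\ge J_l(\gamma)+\frac\Delta2Q_l(\gamma)+\frac1N\Big(\frac\varepsilon2+\frac{c\gamma}2-\frac{\lambda c^2}4\Big)-o(1). \tag{9}$$

*Summation.* By (7) and monotonicity,

$$J_l(\gamma)\ge J_l(\gamma+\Delta)-\frac\Delta2Q_l(\gamma+\Delta)-o(1).$$

Insert this in (9) with $\gamma=(i+N-1-l)\Delta$. Sum over $0\le l<N$, and average over $0\le i<M$. For each $l$, the differences $Q_l(\gamma+\Delta)-Q_l(\gamma)$ telescope in $i$. Since $J_0=0$ and $J_N(i\Delta)\le M\Delta/2+o(1)$, we obtain

$$\frac\lambda{2M}\ge\frac\varepsilon2-\frac\lambda{4N}-\frac\lambda{2M}.$$

This is false for large $M$. ∎

## V. Clustering with Adaptive Constraints

Fix a small $\delta>0$. A *run* first regularizes the record that contains only $G$. It then makes at most $3/\delta$ *rounds*. Each round consists of at most $\delta n$ arbitrary adaptive queries followed by a regularization. All regularizations have rate $d^{-1/8}$, and free blocks never exceed size $K$.

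We discard queries whose answers follow from earlier ones, so at most $n$ remain. Let $\mathcal F_r$ be the successive regularized records and $\nu_r$ their states. Put

$$t_r=\lambda q(\nu_r),\qquad s_r=(t_{r+1}-t_r)_+ .$$

Let $\Pi_r$ be the product law on the free blocks of $\mathcal F_r$ with the true marginals. Conditioning $\Pi_r$ on the answers of the next round gives a product law on the new blocks. Call its state $\tilde\nu_r$. A free block of $\mathcal F_r$ is *untouched* if it is also a free block of $\mathcal F_{r+1}$.

**Lemma 4.** *Up to errors that vanish in mean, $\nu_0=\nu_*P_{t_0}$, $t_{r+1}=t_r+s_r$, and*

$$\|\nu_{r+1}-\tilde\nu_rP_{s_r}\|=O(\delta^{3/4}\sqrt{s_r}), \tag{10}$$

$$\frac1n\sum_{C\text{ untouched}}D\big(\operatorname{law}(\tau_C|\mathcal F_{r+1})\,\|\,\operatorname{law}(\tau_C|\mathcal F_r)\big)\ge\iota_{\nu_r}(s_r)-O(\sqrt\delta\,s_r). \tag{11}$$

*Proof.* Let $m$ and $m^+$ be the posterior means at the two records. Diffuseness gives $\langle m^+-m,m\rangle=o(n)$. Hence $t_{r+1}\ge t_r-o(1)$.

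Write $s=s_r$, and orient the old free blocks so that $h_C\ge0$. Apply Lemma 2(a) at $\mathcal F_{r+1}$ to these old blocks. Write the resulting center of $L_C$ as $h_C^++k(\lambda-t_{r+1})\tau_C$, where $k=|C|$. For an untouched block, Lemma 2(b) lets us take $h_C^+$ to be its new field.

For bounded continuous $\phi$, Lemma 2(b) and (R2) at $\mathcal F_r$ give

$$\frac1n\sum_C\phi(k,h_C,\tau_C)\Big[e^{\mathrm iu(L_C-h_C-k(\lambda-t_r)\tau_C)}-e^{-k(\lambda-t_r)u^2/2}\Big]\to0\quad\text{in }L^1.$$

Take the conditional expectation given $\mathcal F_{r+1}$. For each $k$, divide out the remaining Gaussian factor $e^{-k(\lambda-t_{r+1})u^2/2}$. By (R2), the empirical law of $\tau_C$ given the type also concentrates.

It follows that the $\mathcal F_{r+1}$-conditional empirical measure of $(k,h_C,\tau_C,h_C^+)$ is weakly within $o(1)$ of the measure under which

$$(k,h)\sim\nu_r,\qquad \mathbb E\tau=\tanh h,\qquad h^+=h+ks\tau+\sqrt{ks}\,\zeta. \tag{12}$$

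The same deconvolution gives $\nu_0=\nu_*P_{t_0}+o(1)$. There the starting point is the ordinary central limit theorem, by which the empirical law of $L_i-\lambda\sigma_i$ tends to $N(0,\lambda)$ in each cluster.

The touched blocks have mass at most $2\delta+o(1)$. Under (12), the fourth moment of $h^+-h$ is $O(s^2)$. By Hölder's inequality, their total displacement, truncated at $2$ per block, is $O(\delta^{3/4}\sqrt s)+o(1)$.

The local field of a merged block is the signed sum of those of its parts, up to $o(1)$. In a weak limit all these variables are Gaussian, so their centers add. The new field of a merged block thus differs from its field in $\tilde\nu_r$ by the signed sum of the displacements of its parts, up to $o(1)$.

Let $\alpha,\alpha^+$ be the type measures of the touched old blocks, with fields $h$ and $h^+$ respectively. Let $\alpha_1,\alpha_1^+$ be the contributions of the merged blocks to $\tilde\nu_r$ and $\nu_{r+1}$. Then

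$$\nu_{r+1}-\tilde\nu_rP_s=(\alpha_1^+-\alpha_1P_s)-(\alpha^+-\alpha P_s)+o(1).$$

The displacement bound and (3) give (10).

Under (12), the relative entropy between spins with fields $h^+$ and $h$ integrates to $\iota_{\nu_r}(s)$. It is at most $(h^+-h)^2/2$. Truncate it at a large constant and apply Cauchy–Schwarz: the touched blocks account for $O(\sqrt\delta\,s)$. Removing the truncation gives (11). ∎

For the $\ell$-th query, let $p_\ell$ be the true conditional law of its answer. Let $\hat p_\ell$ be the prediction of $\Pi_r$, given the earlier answers in the same round.

**Lemma 5.** *Every run satisfies*

$$\mathbb E\Big[\max\Psi_{\nu_*}-\Psi_{\nu_*}(t_0)+\sum_r|\Psi_{\nu_r}(s_r)|+\frac1n\sum_\ell D(p_\ell\|\hat p_\ell)\Big]=O(\sqrt\delta)+o(1).$$

*Proof.* Append $O(1/\delta)$ rounds that reveal all remaining labels. In each round,

$$-\sum_\ell\ln\hat p_\ell(\text{answer}_\ell)=-\ln\Pi_r(\sigma)+\ln\Pi_r(\sigma\,|\,\text{answers}).$$

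The mean of the left side is

$$H(\sigma|\mathcal F_r)-H(\sigma|\mathcal F_{r+1})+\mathbb E\sum_\ell D(p_\ell\|\hat p_\ell)+o(n).$$

Let $\mathsf H(\nu)$ be the integral against $\nu$ of the entropy of a spin with field $h$. By (11), the mean of the right side is at most

$$n\,\mathbb E\big[\mathsf H(\nu_r)-\mathsf H(\nu_{r+1})-\iota_{\nu_r}(s_r)+O(\sqrt\delta\,s_r)\big]+o(n).$$

We have $\mathsf H(\nu_0)=\ln2-\iota_{\nu_*}(t_0)+o(1)$. Also, whenever $t=\lambda q(\nu)$,

$$\iota_\nu(s)=\frac{(\lambda-t)^2-(\lambda-t-s)^2}{4\lambda}-\Psi_\nu(s).$$

The clock ends at $\lambda$. Summing over the rounds therefore gives

$$\frac1nH(\sigma|G)+\frac1n\mathbb E\sum_\ell D(p_\ell\|\hat p_\ell)\le\ln2-\frac\lambda4+\mathbb E\Big[\Psi_{\nu_*}(t_0)+\sum_r\Psi_{\nu_r}(s_r)\Big]+O(\sqrt\delta)+o(1).$$

Theorem 1.1 and Lemma 3.3 of [5] state that, for diverging degree and fixed $\lambda$,

$$\frac1nI(\sigma;G)\to\min_{s\ge0}\Big[\frac\lambda4+\frac{s^2}{4\lambda}-\frac s2+\iota_{\nu_*}(s)\Big].$$

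Equivalently, $\frac1nH(\sigma|G)\to\ln2-\frac\lambda4+\max\Psi_{\nu_*}$. By Lemma 3, each $\Psi_{\nu_r}(s_r)$ is at most $o(1)$. The claim follows. ∎

### Every run is an approximate protocol

Within a round, group the merges by the size of the resulting block. Perform the groups in increasing order of size, and perform the labelings last. A pair query with a node of known label counts as a labeling.

For each group, compare the actual output with the output prescribed by the Merge operation. Against a bounded test function, the difference is a martingale of variance $O(1/n)$ plus a drift of order $\frac1n\sum_\ell|p_\ell-\hat p_\ell|$. By tightness, the martingale part also vanishes in norm. By Lemma 5 and Pinsker's inequality, the drifts of all rounds have total mean $O(\delta^{1/4})+o(1)$.

The errors in (10) also sum to $O(\delta^{1/4})+o(1)$, because $\sum_rs_r\le\lambda+o(1)$ and there are $O(1/\delta)$ rounds. We have proved the following.

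**(A)** The states of a run arise from $\nu_*$ by labelings, merges, propagations by $t_0,s_0,s_1,\dots$, and perturbations. The operations cost no more than the queries, per node. The total norm of the perturbations has mean $O(\delta^{1/4})+o(1)$.

We also need a way to create slack in (1). To *dilute* a protocol by $\varepsilon$, first stop it before any propagation that would start with $1-q<\varepsilon$. If this happens, its error is below $\varepsilon$. Then label mass $\varepsilon$ at time zero, and run the protocol scaled by $1-\varepsilon$.

Dilution increases the cost and the error by at most $\varepsilon$ each. By (2), it increases every integrand in (1) by at least $\lambda\varepsilon^2e^{-K\lambda}$.

### Proof of the lower bound

Take any strategy of cost at most $\rho n$. Whenever it creates a free block of more than $K/2$ nodes, reveal a label in that block. This takes at most $2n/K$ labels and keeps all sizes at most $K$. Split the queries into rounds and insert the regularizations. The strategy may ignore all the extra information, and the result is a run.

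The final posterior is diffuse. The overlap of any estimate with $\sigma$ therefore concentrates, given the final record. Even allowing a global flip, the expected error is thus at least $\mathbb E\,e(\nu_{\rm final})-o(1)$.

For large $n$, consider the event that the perturbations in (A), the sum in Lemma 5, and all the maxima in Lemma 3 are $O(\delta^{1/8})$. It has probability $1-O(\delta^{1/8})$. Fix a realization in this event.

Starting from $\nu_*$, shadow each labeling and merge of the run, and use the same propagation times. By (3), this exact protocol stays within $O(\delta^{1/8})$ of the run.

We check that it nearly satisfies (1). Let $g=2\lambda\Psi_{\nu_r}'$. By Lemmas 3 and 5,

$$\int_u^{s_r}g=2\lambda[\Psi_{\nu_r}(s_r)-\Psi_{\nu_r}(u)]\ge-O(\delta^{1/8}).$$

A round changes only $O(\delta)$ of the mass, so (10) gives $g(s_r)=O(\delta^{1/8})$. By (2), $g$ is Lipschitz. Use the integral bound when $s_r-u\ge\delta^{1/16}$, and the Lipschitz bound otherwise. This yields

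$$\int_u^{s_r}g\ge-O(\delta^{1/16})\,(s_r-u).$$

The same reasoning applies to the first propagation, by $t_0$. The integrands of the exact protocol differ from these by $O(\delta^{1/8})$.

Given $K$ and $\varepsilon$, choose $\delta$ small enough that the $\varepsilon$-dilution of this protocol is admissible. Its cost is at most $\rho+2/K+\varepsilon$. Hence

$$e(\nu_{\rm final})\ge\mathcal E(\rho+2/K+\varepsilon)-\varepsilon-O(\delta^{1/8}).$$

Let $n\to\infty$, then $\delta\to0$, and finally $\varepsilon\to0$ and $K\to\infty$. This gives $\liminf e_n(\rho)\ge\mathcal E(\rho+)$.

### Proof of the upper bound

Take an admissible protocol of cost less than $\rho$. It has finitely many operations, so its block sizes are bounded by some $K$. Dilute it slightly, keeping the cost below $\rho$. The left side of (1) is then at least $\varepsilon'(s-u)$ for some $\varepsilon'>0$.

Split its labelings and merges into pieces of mass at most $\delta/2$. Their total mass is at most one, so there are at most $3/\delta$ pieces for small $\delta$.

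The strategy performs a run and computes the exact posterior marginals after each round. The regularizations cost $o(n)$ with high probability, and it stops if the budget would be exceeded.

Suppose the protocol has reached $(\nu,t)$. The strategy maintains a number $u\ge0$ for which the discrepancy

$$\|\nu_r-\nu P_u\|+|t_r-t-u| \tag{13}$$

is small. Initially $u=t_0$. There are two cases.

*The next step is a piece of a labeling or merge.* Transport it to $\nu P_u$ by commutation, and take its shadow on $\nu_r$. Ask the corresponding queries, on distinct blocks. To get integer numbers of queries, divide the types into small cells and round down, at an error of $o(1)$. Then regularize, and replace $u$ by $u+s_r$. By (3), the discrepancy grows by at most a factor $e^{Ks_r}$, apart from this round's perturbations in (A).

*The next step is a propagation by $s$.* If $u\ge s$, replace $(\nu,t,u)$ by $(\nu P_s,t+s,u-s)$. The discrepancy is unchanged. If $u<s$, let $z$ be the value of (13). Then

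$$\varepsilon'(s-u)\le\int_u^s[\lambda q(\nu P_y)-t-y]\,dy\le2\lambda\Psi_{\nu_r}(s-u)+O(z)\le O(z)+o(1),$$

where the last step is Lemma 3. Replace $(\nu,t,u)$ by $(\nu P_s,t+s,0)$. By (3), the discrepancy becomes $O(\sqrt{z/\varepsilon'})+o(1)$.

The number of propagations in the protocol does not depend on $\delta$. By (A), the final discrepancy therefore tends to zero in probability as $n\to\infty$ and then $\delta\to0$.

Assign each node the sign of its posterior mean. Extra observations cannot increase the Bayes error, so $e(\nu P_u)\le e(\nu)$. This proves $\limsup e_n(\rho)\le\mathcal E(\rho-)$.

For $\kappa\le1$, neither half of the proof introduces a merge when none was present. This gives the last assertion of the Theorem. ∎

## VI. Constraints versus Labels

We now prove the Corollary. Let $\psi(t)=q(\nu_*P_t)$. This function is strictly concave [5], and $\psi(t)=t-t^2+O(t^3)$. Letting $u\uparrow s$ in (1) shows that the final clock $T$ satisfies $T\le\lambda q\le\lambda$, with $q$ evaluated just after the last propagation.

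**(a) Small budgets.** The chain of [1] is equivalent to labeling mass $\rho$ at time zero. One may then propagate up to the first root of

$$t=\lambda[\rho+(1-\rho)\psi(t)].$$

This root is asymptotic to $t_\rho$. Since $e(\nu_*P_t)=\frac12-(1+o(1))\sqrt{t/2\pi}$, the chain attains the stated value.

Conversely, by commutation, a state with clock $T$ is obtained from $\nu_*P_T$ by labelings and merges of total mass at most $\rho$. These touch at most a fraction $2\rho$ of the nodes. So $T\le\lambda[\psi(T)+2\rho]$, which gives $T=O(t_\rho)$.

We refine this bound. The nodes that are labeled or lie in blocks larger than $K$ have mass at most $\rho(1+1/K)$. A smaller block contributes at most $K^2\sum_ih_i^2$ to $q$, where the $h_i$ are the fields of its nodes in $\nu_*P_T$. By Gaussian tails, these contributions from touched nodes total $O(K^2\rho T\ln(1/\rho))=o(\rho)$.

As $K$ is arbitrary, $T\le\lambda[\psi(T)+\rho+o(\rho)]$. Hence $T\le(1+o(1))t_\rho$. The final error is at least $e(\nu_*P_T)-2\rho$, which proves (a).

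**(b) Large budgets.** Here $\kappa_*=1$, so the cost of a protocol equals $1-|\nu|$.

Consider $\int h\tanh h\,d\nu$, the integral of the mean of $h\tau$. Merging preserves it, because $h\tau$ is additive. Labeling decreases it, and propagation by $s$ increases it by at most $s$. So it never exceeds $\lambda$, and $\int h\,d\nu\le\lambda+|\nu|$. By Jensen's inequality,

$$e(\nu)\ge\frac12\int e^{-2h}d\nu\ge\frac{|\nu|}2e^{-2\lambda/|\nu|-2}\ge\frac{1-\rho}2e^{-2\lambda/(1-\rho)-2}.$$

For the matching upper bound, fix a small $\delta$. Label mass $\delta$, and merge the other nodes into blocks of size $K$. At clock $t$ the order parameter is then $\delta+(1-\delta)\psi(Kt)$. For large $K$ this is at least $t/\lambda$ up to $T=\lambda(1-\delta)$, so we may propagate to $T$.

Next apply a sequential stopping rule, as in coding with feedback [21]. Grow each final block by attaching the size-$K$ blocks one at a time, until its field reaches a level $y$. Label it if this has not happened after a sufficiently large number of steps. Choose the number of final blocks so that the supply is exactly used up.

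The increments of $h\tau$ are independent $N(KT,KT)$ variables. By Wald's identity, a final block uses at most $y/T+O(1)$ nodes on average. The final state thus has mass at least $(1-o(1))(1-\delta)T/y$ and error at most $e^{-2y}$. Letting $y\to\infty$ and then $\delta\to0$ gives the exponent $2\lambda$.

With labels alone, the final state is dominated by $\nu_*P_T$ for some $T\le\lambda$. If its mass is at least $\varepsilon$, then mass at least $\varepsilon/2$ has field at most $(1+o(1))y_\varepsilon$, where $y_\varepsilon=\sqrt{2\lambda\ln(1/\varepsilon)}$. Therefore

$$e(\nu)\ge\varepsilon\,e^{-(2+o(1))y_\varepsilon}=\varepsilon^{1+o(1)}. \tag{14}$$

**(c) Mixed budgets.** One constraint simulates a label, and two labels simulate a constraint. This proves the first sentence.

Now let $\frac12<\kappa<1$ and $\rho=\kappa(1-\varepsilon)$, with $\varepsilon\to0$. With constraints alone, the lower bound in (b) keeps the error away from zero. With labels alone, (14) applies.

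With both, proceed as follows.

1. Label half the nodes and propagate to $\lambda/2$.
2. Keep the mass $A\varepsilon$ with the largest fields, and label the rest. The fields kept are at least $(1-o(1))y_\varepsilon/\sqrt2$.
3. Merge the kept nodes in pairs. Label the vanishing fraction of pairs whose answer contradicts their fields.

Compared with labeling everything, this saves $A\varepsilon(\kappa-\frac12-o(1))$. The saving exceeds $\kappa\varepsilon$ for a suitable constant $A$. The error is at most $\varepsilon\,e^{-(2\sqrt2-o(1))y_\varepsilon}$, which is negligible compared with (14). ∎

## VII. Discussion

In the large-degree limit, the choice of constraints reduces to the control of a population of blocks, each described by a size and a field. Unlimited computation gives no way to exploit the graph beyond these two numbers. The graph acts only through a common clock, which advances according to the Maxwell rule.

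The result qualifies the comparison between labels and constraints drawn in [1]. A small density of random constraints is much weaker than a small density of labels. Well-chosen constraints, however, are never weaker than equally many labels, and at high accuracy they are far stronger. They also need not percolate. The protocol in part (b) keeps most nodes in finite blocks, since the graph can orient a large block without a further query.

Several questions remain. The Theorem requires the degree to diverge, and it does not determine the optimum at a fixed degree. We have evaluated the control problem only in the limiting regimes of the Corollary. Our strategy uses exact posterior marginals, so we make no claim about its running time. In particular, we do not know whether an optimal protocol ever needs the integrand in (1) to be negative. If it does, the best use of constraints is to create a first-order transition deliberately, and one would expect a gap between efficient and unrestricted strategies.
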